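\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{How far from the extremes can an embarrassingly parallel statistic reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample maximum can be computed by merging summaries of fixed dimension, and the sample median is the standard example of a statistic that cannot. We ask what lies between them, for the embarrassingly parallel statistics of Chakravorty, Cleveland and Wolfe, assuming only continuity. We prove that a statistic of dimension $d$ cannot keep an estimate more than $O(d\log d/\log\log d)$ ranks away from both extremes, however large the sample. Storing the $d$ largest observations is therefore optimal up to the logarithmic factor, and landing in the interquartile range of every sample of size $n$ requires dimension $\Omega(n\log\log n/\log n)$. This obstruction can nevertheless be confined to a null set. We construct a H\"older continuous, exactly mergeable statistic of dimension two from which almost every sample is recovered in full, by a decoder that is continuous at the observed value. For sums of transformations, we find the exact dimension needed for every window of ranks.
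\end{abstract}

\noindent{\it Keywords:} Breakdown point, dimension theory, distributed estimation, mergeable summaries, sample quantiles

\vspace{\baselineskip}
\noindent{\it AMS subject classifications:} 62G30, 62G35, 62B05, 54F45, 68W15

\section{Introduction}\label{sec:intro}

A distributed computation is easiest to run, and to reproduce, when each node reports a short summary and the merged summary does not depend on how the data were divided. \citet{CCW} call a finite-dimensional summary of this kind strongly embarrassingly parallel, and call any function of it weakly embarrassingly parallel. Their Example~2.4 places the maximum inside this class and the median outside it. They go on to approximate quantiles by functions of trigonometric sums, and prove almost sure convergence under a fixed density as first the sample size and then the dimension grow. This leaves open how closely any statistic in their class can imitate the median, and whether it matters that their guarantees hold almost surely rather than for every sample.

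The contrast between maximum and median has a long history in database theory, where the median is termed holistic \citep{Gray}. \citet{Pasteczka} studies means computed in commutative semigroups, and observes that the exact median requires all samples to be kept distinct. \citet{Wagstaff} show that continuous sums need $n$ dimensions to represent the maximum of $n$ numbers. These results concern exact values. Once an error of $\epsilon n$ in rank is allowed, $O(\epsilon^{-1}\log^2 n)$ stored values suffice, provided that the summary may depend on the order in which the data are processed \citep{Manku,Agarwal}. The tight lower bound for deterministic comparison-based streaming is $\Omega(\epsilon^{-1}\log(\epsilon n))$ \citep{CV}, and still smaller summaries exist on a finite universe \citep{GSW}. We know of no published bound that separates such summaries from general partition-independent ones.

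In this article we obtain a nearly linear lower bound, and hence an exponential separation. Our only regularity assumption is that the summary be continuous. This permits very irregular behavior: we construct a planar summary for which almost every sample is the only one in its level set. No argument based on linearization or on typical samples can therefore give the lower bound. We use topological dimension theory to find an exceptional level set, along which a fixed collection of observations can compensate, again and again, for movements of all the others.

Section~\ref{sec:defs} fixes the definitions and settles the problem exactly for sums of transformations. Section~\ref{sec:main} states the main theorem and its consequences for rank guarantees, breakdown and consistency. Section~\ref{sec:as} presents the planar summary, and section~\ref{sec:disc} discusses what remains open. Proofs are given in the appendices.

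\section{Continuous embarrassingly parallel statistics}\label{sec:defs}

A sample is a finite multi-set $X$ in $[0,1]$, with size $|X|$ and order statistics $x_{(1)}\le\dots\le x_{(|X|)}$. We write $X\uplus Y$ for the union with multiplicities and $a^{[t]}$ for $t$ copies of $a$. A vector appearing in a union stands for the multi-set of its entries.

\subsection{Definitions and examples}

We use the classes of \citet[Definitions 2.1, 2.2 and 2.7]{CCW}, keeping track of dimension and regarding sample sizes as known.

\begin{definition}\label{def:sep}
An $\R^d$-valued statistic $\sS$ is Strongly Embarrassingly Parallel (SEP) if $\sS(X\uplus Y)$ is determined by $\sS(X)$, $\sS(Y)$, $|X|$ and $|Y|$. It is a Sum of Transformations (SOT) if $\sS(X)=\sum_i\tau(x_i)$ for some map $\tau$. It is continuous if it is continuous on $[0,1]^n$ for each $n$. A statistic $\sT$ is computed from $\sS$ if $\sT(X)=g(\sS(X),|X|)$ for some function $g$, called the decoder.
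\end{definition}

Finitely many SEP statistics can be concatenated into one, so every weakly embarrassingly parallel statistic is computed from a single SEP statistic. Our lower bounds place no condition on the decoder.

Write $X\sim X'$ when $|X|=|X'|$ and $\sS(X)=\sS(X')$. The SEP property says that
\begin{equation}\label{eq:cong}
X\sim X'\quad\Longrightarrow\quad X\uplus Y\sim X'\uplus Y\quad\text{for every }Y.
\end{equation}

\begin{definition}
A statistic $\sT$ has margin $k$ at sample size $n>2k$ if $x_{(k+1)}\le\sT(X)\le x_{(n-k)}$ for every sample $X$ of size $n$.
\end{definition}

The maximum has margin zero, and the median has margin $\lfloor(n-1)/2\rfloor$. A statistic with margin $\lfloor n/4\rfloor$ is a very crude substitute for the median, since it need only fall in the interquartile range.

\begin{example}[The need for some regularity]\label{eg:hamel}
Let $\tau$ map $[0,1]$ injectively onto a set of reals that is linearly independent over $\mathbb{Q}$. Then the single number $\sum_i\tau(x_i)$ determines $X$. Without a condition such as continuity, every statistic is weakly embarrassingly parallel.
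\end{example}

\begin{example}[Extreme observations]\label{eg:top}
The list of the $d$ largest observations, padded with zeros if necessary, is a continuous SEP statistic. Its last entry has margin $d-1$ at every size $n\ge 2d-1$.
\end{example}

\subsection{Sums of transformations}

The Fourier approximants of \citet{CCW} and the power sums in the sketch of \citet{Gan} are built on sums, for which our question has an exact answer.

\begin{theorem}\label{thm:sums}
Let $1\le l\le u\le n$. The least dimension of a continuous SOT statistic from which one can compute a value in $[x_{(l)},x_{(u)}]$, for every sample of size $n$, is $n-(u-l)$. The first $n-(u-l)$ power sums attain it.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sums}.
\end{proof}

The case $l=u=n$ is the bound of \citet{Wagstaff}. Theorem~\ref{thm:sums} shows that each additional rank of tolerance saves exactly one sum, and that margin $k$ costs exactly $2k+1$ sums. Its proof relies on the group structure of addition. A general merge has no such structure, and Example~\ref{eg:top} shows that it can do better.

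\section{Limits on parallel approximants to the median}\label{sec:main}

For integers $d\ge1$ and $r\ge10$, put
\[
L(r,d):=\left\lceil\frac{2\log(rd+1)}{\log(r/9)}\right\rceil,
\qquad
k(d):=\min_{r\ge10}\big\{rd+(3d+1)L(r,d)\big\}.
\]
Taking $r$ near $\log d/(\log\log d)^2$ shows that
\[
k(d)\le\big(6+o(1)\big)\,\frac{d\log d}{\log\log d}\qquad\text{as }d\to\infty.
\]
Our main result is that $k(d)$ observations suffice to hide all the others, provided that the others are close together.

\begin{theorem}\label{thm:main}
Let $\sS$ be a continuous SEP statistic of dimension $d$. There exist $a\in(0,1)$ and a sample $Z_0$ of size $k(d)$ with the following property. For every $t\ge1$ there is a $\delta>0$ such that every sample $Y$ of $t$ points in $(a-\delta,a+\delta)$ satisfies
\[
Z\uplus Y\ \sim\ Z_0\uplus a^{[t]}
\]
for some sample $Z$ of size $k(d)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
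\end{proof}

The proof uses continuity only on one box of $[0,1]^{rd+1}$, for a minimizing $r$, so the theorem also covers statistics that involve bin counts. It uses \eqref{eq:cong} only for samples of size at most $k(d)+t$, so the statistic may be designed for one particular total sample size.

\subsection{Rank guarantees}

\begin{corollary}\label{cor:rank}
No statistic computed from a continuous SEP statistic of dimension $d$ has margin $k(d)$ at any sample size. In particular, margin $\lfloor n/4\rfloor$ at size $n$ requires $d=\Omega(n\log\log n/\log n)$.
\end{corollary}

\begin{proof}
Take $t=n-k(d)$ and $Y=b^{[t]}$ in Theorem~\ref{thm:main}, with $b\ne a$ close to $a$. A statistic with margin $k(d)$ would equal $a$ on one of the two equivalent samples and $b$ on the other. Margin $\lfloor n/4\rfloor$ therefore requires $k(d)>\lfloor n/4\rfloor$.
\end{proof}

Once $n\ge2d-1$, the best margin available in dimension $d$ thus lies between $d-1$ and $k(d)-1$, whatever the value of $n$. For a sense of scale, the largest approximant simulated by \citet{CCW} has order $648$ and so uses $d=1297$ sums, with about $3\times10^9$ observations. The choice $r=35$ gives $k(1297)<1.1\times10^5$. No continuous summary of that dimension can guarantee an estimate in the central $99.99\%$ of such a sample.

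\subsection{Breakdown and consistency}

Theorem~\ref{thm:main} also bounds the replacement breakdown point of \citet{DH}, and it rules out consistency over all distributions.

\begin{corollary}\label{cor:stat}
Let $\sT$ be computed from a continuous SEP statistic of dimension $d$.

\noindent(A) Suppose that both statistics are defined for samples in $\R$, and that $\sT(\beta X+\gamma)=\beta\sT(X)+\gamma$ for all $\beta>0$ and $\gamma\in\R$. In any sample of size $n>k(d)$, replacing $k(d)$ observations can make $|\sT|$ arbitrarily large.

\noindent(B) There is a finitely supported distribution, with an atom of mass greater than $1/2$, under which $\sT$ does not converge in probability to the median.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\section{Almost sure recovery through a planar statistic}\label{sec:as}

The distribution in Corollary~\ref{cor:stat} is discrete, whereas \citet{CCW} sample from a density. Under a density the conclusion is reversed.

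\begin{theorem}\label{thm:as}
For every $\alpha\in(0,1)$ there are an SEP statistic $\sS$ of dimension two and a set $\Omega\subset[0,1]$ of Lebesgue measure one such that:

\noindent(A) $\|\sS(x)-\sS(x')\|\le C\max_i|x_i-x_i'|^{\alpha}$ for all $x,x'\in[0,1]^n$, with $C$ independent of $n$.

\noindent(B) If all observations of $X$ lie in $\Omega$, then $\sS(Y)=\sS(X)$ implies $Y=X$, for every sample $Y$ in $[0,1]$.

\noindent(C) For each $n$ there is a decoder from $\sS([0,1]^n)$ to sorted samples of size $n$ which, for every such $X$ of size $n$, returns $X$ at the value $\sS(X)$ and is continuous there.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:as}.
\end{proof}

Under every density, then, all sample quantiles are almost surely obtained exactly from two continuous, exactly mergeable numbers. The closest earlier result known to us is that of \citet{Denny}, who constructed a continuous real function on $\R^n$ that is injective after the removal of a null set. Part B is a stronger form of injectivity, since the competing sample $Y$ is unrestricted, and it is this that makes the decoder continuous. It cannot be obtained in any of the more familiar classes.

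\begin{proposition}\label{prop:opt}
Let $\sS$ be a continuous statistic of dimension $d<n$. If $d=1$, or $\sS$ is continuously differentiable, or $\sS$ is SOT, then the samples of size $n$ that are equivalent to a different sample form a set of positive measure.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\section{Discussion}\label{sec:disc}

For continuous summaries, the divide between maximum and median is wide in the worst case and absent almost surely. No summary of fixed dimension secures more than a bounded margin, yet one of dimension two almost surely retains the whole sample. Both statements concern exact real numbers. Theorem~\ref{thm:as} gives no saving in bits, and Theorem~\ref{thm:main} does not restrict sketches on a fixed finite grid or methods that subsample the observations.

We have not closed the factor of order $\log d/\log\log d$ between Example~\ref{eg:top} and Corollary~\ref{cor:rank}. It enters through Lemma~\ref{lem:majority} below, and we do not know whether a continuous statistic can exploit it. We also leave open the sharp bounds for continuous summaries of multivariate data, and for continuous summaries chosen adaptively over several rounds.

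\begin{appendices}

\section{Proof of Theorem \ref{thm:sums}}\label{app:sums}

The lower bound uses the fact that a sum of arcs with independent chords has interior; see \citet{BJJ} for sums of general continua. We include a short proof of the case needed.

\begin{lemma}\label{lem:interior}
Let $\gamma_1,\dots,\gamma_m\colon[0,1]\to V$ be continuous paths starting at zero, whose endpoints $e_i=\gamma_i(1)$ form a basis of the real vector space $V$. Then $A=\{\sum_i\gamma_i(s_i):s\in[0,1]^m\}$ has nonempty interior in $V$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the lattice generated by the $e_i$. The map $s\mapsto\sum_i\gamma_i(s_i)$ induces a map of tori $\R^m/\mathbb{Z}^m\to V/\Lambda$. Linear interpolation makes it homotopic to the homeomorphism $s\mapsto\sum_is_ie_i$, so it has nonzero degree and is onto. Hence countably many translates of the compact set $A$ cover $V$, and Baire's theorem applies.
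\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
Let $\tau\colon[0,1]\to\R^d$ be continuous, with $d\le(l-1)+(n-u)$. Choose an open interval $J$ that minimizes the dimension $m$ of
\[
V=\operatorname{span}\{\tau(x)-\tau(y):x,y\in J\}.
\]
Every open subinterval of $J$ gives the same span. We may therefore choose $m$ closed intervals whose chords under $\tau$ form a basis of $V$, with at most $l-1$ of them in the left third of $J$, at most $n-u$ in the right third, and none elsewhere.

By Lemma~\ref{lem:interior}, there is a choice $z$ of one point from each interval such that every sufficiently small change of $\sum_i\tau(z_i)$ in the direction of $V$ is realized by another choice $z'$. Let $a$ be the midpoint of $J$, and let $b\ne a$ be close to $a$. The vector $(n-m)(\tau(a)-\tau(b))$ is then small and lies in $V$, so
\[
z\uplus a^{[n-m]}\sim z'\uplus b^{[n-m]}
\]
for some $z'$. The window $[x_{(l)},x_{(u)}]$ is $\{a\}$ for the first sample and $\{b\}$ for the second. No decoder serves both.

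For the upper bound we count sign changes, as in the classical theory of moment problems \citep{KS}. Let $d=n-u+l$, and let $X$ and $Y$ have size $n$ and the same first $d$ power sums. We claim that $y_{(l)}\le x_{(u)}$. Otherwise choose $c\in(x_{(u)},y_{(l)})$ and put
\[
D(s)=\#\{i:x_i\le s\}-\#\{i:y_i\le s\}.
\]
This integer-valued function has compact support, and $D(c)\ge u-l+1>0$. Integration by parts shows that it is orthogonal to all polynomials of degree less than $d$. It therefore has at least $d$ sign changes.

Suppose that $j$ of the changes lie to the right of $c$. There $D$ starts positive and ends at zero. Each passage from negative to positive needs a rise of at least two, and a final negative stretch needs a rise of at least one, so the total rise is at least $j$. Rises occur only at points of $X$, whence $j\le n-u$. In the same way, the number of changes to the left of $c$ is at most the total fall there, which is at most $l-1$. This gives at most $d-1$ changes in all, a contradiction.

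By the claim, the decoder $\sT(X)=\sup\{y_{(l)}:Y\sim X\}$ takes its value in $[x_{(l)},x_{(u)}]$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We write $\dim$ for topological dimension, so that $\dim[0,1]^N=\dim\R^N=N$ and $\dim\emptyset=-1$. We use three classical facts about a compact subset $G$ of Euclidean space \citep[Theorems III\,2, VI\,7 and VI\,8]{HW}.

\begin{itemize}
\item[(D1)] If $G$ is a countable union of closed sets of dimension less than $q$, then $\dim G<q$.
\item[(D2)] Every continuous map $G\to\R^d$ has a level set of dimension at least $\dim G-d$.
\item[(D3)] If $\dim G=q\ge1$, then $G$ contains a $q$-dimensional Cantor manifold. This is a compact set of dimension $q$ that remains connected after the removal of any closed subset of dimension at most $q-2$.
\end{itemize}

The link between dimension and coordinate projections in Lemma~\ref{lem:order} goes back to \citet{Nobeling}. Our use of points with matching coordinates is related to the arrays of \citet{Sternfeld} in the theory of superpositions.

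Fix an $r$ attaining the minimum in $k(d)$, and put $N=rd+1$ and $L=L(r,d)$. For a nonempty compact $G\subset[0,1]^N$, let $E(G)$ be the set of coordinates that are not constant on $G$, and define the score
\[
\sigma(G)=\dim G-(1-1/r)\,|E(G)|.
\]
Call a nonempty set $B$ of coordinates \emph{free} on $G$ if the projection $\pi_B(G)$ has nonempty interior in $\R^B$.

The score takes finitely many values. Among the nonempty compact sets on which $\sS$ is constant, consider those of maximal score, and choose one, $F$, with the fewest free sets. By (D2),
\[
\sigma(F)\ge N-d-(1-1/r)N=1/r>0.
\]
Hence $q:=\dim F\ge1$, and $E:=E(F)$ is nonempty. From now on, free means free on $F$.

\begin{lemma}\label{lem:point}
There is a point $p\in F$ such that, for every free set $B$ and every neighborhood $U$ of $p$, the set $\pi_B(F\cap U)$ is a neighborhood of $\pi_B(p)$ in $\R^B$.
\end{lemma}

\begin{proof}
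A compact $G\subset F$ of dimension $q$ has $E(G)\subset E$, and so it too has maximal score. Its free sets are among those of $F$, so by the choice of $F$ they are exactly those of $F$.

For a free set $B$ and a closed ball $V$ with rational center and radius, let $G_{B,V}$ consist of the points of $F\cap V$ that project to the boundary of $\pi_B(F\cap V)$. This set is compact. The boundary of a compact set has empty interior, so $B$ is not free on $G_{B,V}$, and therefore $\dim G_{B,V}<q$. By (D1), some $p\in F$ lies in none of these countably many sets. Given $U$, take a ball $V$ as above with $p\in V\subset U$. Then $\pi_B(p)$ is interior to $\pi_B(F\cap V)$.
\end{proof}

\begin{lemma}\label{lem:order}
For every ordering of $E$ there is a free set $B\subset E$ that omits at most $j/r$ of the first $j$ elements, for every $j$.
\end{lemma}

\begin{proof}
If a nonempty set $B$ is not free, then $\pi_B(F)$ is nowhere dense. By Baire's theorem we may choose $\xi\in\R^N$ such that $\pi_B(\xi)+\mathbb{Q}^B$ misses $\pi_B(F)$ for all such $B$. Put $D_i=\xi_i+\mathbb{Q}$. A nonempty set $B$ is then free as soon as some point of $F$ has its $i$th coordinate in $D_i$ for all $i\in B$.

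Starting from $G_0=F$, we construct decreasing nonempty compact sets $G_j$, selecting some coordinates along the way. Let $i$ be the $j$th element of $E$. If $\dim G_{j-1}=0$, let $G_j$ be a single point of $G_{j-1}$. Otherwise (D3) gives a Cantor manifold $M\subset G_{j-1}$ of the same dimension. If coordinate $i$ is constant on $M$, put $G_j=M$. If it is not, choose $c\in D_i$ strictly between two of its values on $M$, put $G_j=M\cap\{x_i=c\}$, and select $i$. This slice disconnects $M$, so its dimension is at least $\dim M-1\ge0$.

Let $b_j$ be the number of selections in the first $j$ steps. Then $\dim G_j\ge q-b_j$ and $|E(G_j)|\le|E|-j$. The inequality $\sigma(G_j)\le\sigma(F)$ gives $b_j\ge(1-1/r)j$. Let $B$ be the set of all selected coordinates. Any point of the last set $G_{|E|}$ shows that $B$ is free.
\end{proof}

Fix a coordinate $s\in E$ and put $a=p_s$. The next step is a standard use of multiplicative weights \citep{AHK}.

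\begin{lemma}\label{lem:majority}
There are free sets $B_1,\dots,B_L\subset E$, each containing $s$ and omitting at most $d$ elements of $E$, such that each element of $E$ is omitted by at most $L/2$ of them.
\end{lemma}

\begin{proof}
Choose the sets in turn. Give each $i\in E\setminus\{s\}$ the weight $r^{m_i}$, where $m_i$ counts the sets chosen so far that omit $i$. Order $E$ with $s$ first and the rest by decreasing weight, and apply Lemma~\ref{lem:order}. The resulting set contains $s$ and omits at most $\lfloor N/r\rfloor=d$ elements.

Of the first $j$ elements after $s$, it omits at most $(j+1)/r\le2j/r$. By summation by parts, the omitted elements carry at most a fraction $2/r$ of the total weight. The total weight therefore grows by a factor of at most $1+2(r-1)/r<3$. After $L$ steps,
\[
r^{m_i}\le N\,3^L\le r^{L/2},
\]
because $(r/9)^L\ge N^2$.
\end{proof}

In particular $a\in(0,1)$, by Lemma~\ref{lem:point}. Let $P$ be the multi-set of the $rd$ values $p_i$ with $i\ne s$, and write $\mathbf{a}=(a,\dots,a)\in\R^L$.

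\begin{lemma}\label{lem:exchange}
There are an integer $m\le dL$, a vector $w^0\in[0,1]^m$, and a map $\phi$ from a neighborhood of $(w^0,\mathbf{a})$ in $\R^m\times\R^L$ to $[0,1]^m$, such that
\begin{equation}\label{eq:exchange}
P\uplus w\uplus\phi(w,y)\uplus y\ \sim\ P\uplus w^0\uplus w^0\uplus\mathbf{a}
\end{equation}
throughout that neighborhood. Moreover $\phi(w^0,\mathbf{a})=w^0$, and $\phi$ is continuous at $(w^0,\mathbf{a})$.
\end{lemma}

\begin{proof}
We fill an array with $L$ rows and $N$ columns so that every row is a point of $F$. Call the position $(\ell,i)$ \emph{forced} if $i\in E\setminus B_\ell$. There are $m\le dL$ forced positions, and none lies in column $s$. At most half the positions in any column are forced, so we can give each forced position its own unforced \emph{partner} in the same column. Call a position \emph{active} if it is forced, is a partner, or lies in column $s$. Index $\R^m$ by the forced positions, and put $w^0_{(\ell,i)}=p_i$.

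Given $(w,y)$, enter each coordinate of $w$ at the partner of its index, enter $y$ in column $s$, and enter $p_i$ at every inactive position of each column $i$. In row $\ell$ this prescribes the coordinates in $B_\ell$, together with those outside $E$, which are constant on $F$. By Lemma~\ref{lem:point}, if $(w,y)$ is close enough to $(w^0,\mathbf{a})$, each row can be completed to a point of $F$. Choose a completion nearest to $p$, and let $\phi(w,y)$ be the vector of entries at the forced positions. The same lemma shows that every row tends to $p$ as $(w,y)\to(w^0,\mathbf{a})$, and at that point every row equals $p$.

Let $A_\ell$ be the multi-set of active entries of row $\ell$, and let $A_\ell^0$ consist of the corresponding entries of $p$. The row and $p$ both lie in $F$, so they are equivalent samples. Their inactive entries agree and form a sub-multi-set of $P$. Hence \eqref{eq:cong} gives $P\uplus A_\ell\sim P\uplus A_\ell^0$. Applying these relations one after another, with the same copy of $P$, we obtain
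\[
P\uplus A_1\uplus\dots\uplus A_L\ \sim\ P\uplus A_1^0\uplus\dots\uplus A_L^0,
\]
which is \eqref{eq:exchange}.
\end{proof}

Relation \eqref{eq:exchange} applies only when two groups of observations are exactly matched through $\phi$. To use it repeatedly we keep a third group, so that each exchange can prepare the match needed for the next.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a triple $(u,v,w)$ of vectors in $[0,1]^m$ \emph{ready} if $v=\phi(u,\mathbf{a})$. The triple $(w^0,w^0,w^0)$ is ready. Given a ready triple and $y\in\R^L$, put
\[
v'=\phi(w,\mathbf{a}),\qquad w'=\phi(v',y),
\]
whenever these are defined. Two applications of \eqref{eq:exchange} give
\[
P\uplus u\uplus v\uplus\mathbf{a}\ \sim\ P\uplus v'\uplus w'\uplus y.
\]
Adjoining $w$ to both sides, we find that
\begin{equation}\label{eq:step}
P\uplus u\uplus v\uplus w\uplus\mathbf{a}\ \sim\ P\uplus w\uplus v'\uplus w'\uplus y,
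\end{equation}
and the new triple $(w,v',w')$ is again ready.

Let $Z_0$ consist of $P\uplus w^0\uplus w^0\uplus w^0\uplus a^{[L]}$, padded with arbitrary points to size $k(d)$. Given $Y$ of size $t$, append fewer than $L$ copies of $a$ to it, and divide the result into $\lceil t/L\rceil$ vectors of length $L$. Starting from $Z_0\uplus a^{[t]}$ and the triple $(w^0,w^0,w^0)$, apply \eqref{eq:step} once for each of these vectors.

The number of steps is finite, and $\phi$ is continuous at $(w^0,\mathbf{a})$. By induction, every vector produced tends to $w^0$ as $\delta\to0$, uniformly in $Y$. All steps are therefore defined when $\delta$ is small enough. The final sample is equivalent to $Z_0\uplus a^{[t]}$ and contains $Y$. Its remaining $k(d)$ points form $Z$.
\end{proof}

\section{Proof of Corollary \ref{cor:stat}}\label{app:stat}

Write $k=k(d)$.

(A) Let $X'$ consist of any $t=n-k$ of the observations, and take $a$ and $\delta$ from Theorem~\ref{thm:main}, applied to samples in $[0,1]$. For small $\beta>0$, both $a+\beta X'$ and $a+\delta/2+\beta X'$ lie in $(a-\delta,a+\delta)$. They can thus be completed, with $k$ points each, to equivalent samples. Undoing the two affine maps gives samples $Z_1$ and $Z_2$ of size $k$ with
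\[
a+\beta\,\sT(X'\uplus Z_1)=a+\delta/2+\beta\,\sT(X'\uplus Z_2).
\]
These two values of $\sT$ differ by $\delta/(2\beta)$, which is unbounded as $\beta\to0$.

(B) Taking $t=4k$ in Theorem~\ref{thm:main} gives samples $X\sim Y$ of size $5k$ that contain $4k$ copies of $a$ and of some $b\ne a$, respectively. Identify samples with their vectors of counts on the $h$ distinct points of $X\uplus Y$. The distributions
\[
P_a=\frac{2X+Y}{15k},\qquad P_b=\frac{X+2Y}{15k}
\]
charge all $h$ points, and they give mass at least $8/15$ to $a$ and to $b$, respectively.

Let $n=15kj$ be large. Every count vector $c$ of total $n$ within distance $\sqrt n$ of $nP_a$ contains $j$ copies of $X$. The map $c\mapsto c-jX+jY$ is a bijection from these vectors onto those within distance $\sqrt n$ of $nP_b$, and by \eqref{eq:cong} it preserves $\sT$. Each of the two sets has order $n^{(h-1)/2}$ elements. By Stirling's formula, each element has probability of order $n^{-(h-1)/2}$ under the corresponding multinomial law, uniformly over the set. For each matched pair, the common value of $\sT$ is at distance at least $|a-b|/2$ from $a$ or from $b$. The probabilities of such an error under $P_a$ and under $P_b$ therefore cannot both tend to zero.\qed

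\section{Proof of Theorem \ref{thm:as}}\label{app:as}

We first construct a mergeable record of nested histograms, and then embed the records in the plane.

Let $K\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\alpha}$. It has measure zero, and its complementary intervals have length at most $\gamma=1-2^{1-1/\alpha}<1$. Its Cantor function $c$ is $\alpha$-H\"older, say with constant $A$. So is $h=\min(c,1-c)$, which vanishes exactly at $0$ and $1$ and is constant on each complementary interval.

Call $(0,1)$ the gap of level zero. The gaps of level $\ell+1$ are the images of the complementary intervals of $K$ under the increasing affine maps from $(0,1)$ onto the gaps of level $\ell$. The gaps of level $\ell$ are disjoint, have length at most $\gamma^\ell$, and have total measure one. Let $\Omega$ be the set of points that lie in a gap of every level; it has measure one.

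Define
\[
\rho_\ell(x)=|J|\,h\Big(\frac{x-\inf J}{|J|}\Big)\quad\text{if $x$ lies in a gap $J$ of level $\ell$,}
\]
and $\rho_\ell(x)=0$ otherwise. This function is positive exactly on the gaps of level $\ell$, and is constant on each gap of level $\ell+1$. It is bounded by $\gamma^\ell$ and is $\alpha$-H\"older with constant $A_\ell=A\gamma^{\ell(1-\alpha)}$.

For a nonempty sample $X$, put $r_\ell(X)=\min_i\rho_\ell(x_i)$. When $r_\ell(X)>0$, let $H_\ell(X)$ be the multi-set of gaps of level $\ell$ containing the observations. The \emph{record} of $X$ is the sequence of pairs $(H_\ell(X),r_\ell(X))$ over the levels with $r_\ell(X)>0$. These levels form an initial segment of $\{0,1,\dots\}$, possibly empty or infinite. Records merge exactly: keep the levels present in both, unite the multi-sets, and take the smaller value of $r_\ell$.

The nonempty finite multi-sets of gaps of a common level form a countable forest, in which the parent of a node is obtained by replacing each gap by the one containing it. There is one root for each sample size. If $H$ has level $\ell+1$, then $r_\ell(X)$ takes the same value, say $b(H)$, for all $X$ with $H_{\ell+1}(X)=H$. Assign a nondegenerate closed interval $I(H)\subset[0,1]$ to every node so that:

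\begin{itemize}
\item the roots receive disjoint intervals;
\item the children of $H$ receive disjoint intervals in the interior of $I(H)$;
\item if $H'$ and $H''$ are siblings with $b(H')<b(H'')$, then $I(H')$ lies to the right of $I(H'')$.
\end{itemize}

This is possible because every countable linear order embeds in the ordered set of complementary intervals of a Cantor set, and these intervals have disjoint closures. Put $s(H)=\min I(H)$ and
\[
\sS(X)=\Big(\sum_\ell r_\ell(X),\ \sum_\ell r_\ell(X)\,s\big(H_\ell(X)\big)\Big),
\]
with the sums taken over the levels in the record.

\begin{lemma}\label{lem:record}
Two samples have the same value of $\sS$ if and only if they have the same record. Hence $\sS$ is SEP.
\end{lemma}

\begin{proof}
The record determines $\sS$ by definition. Conversely, suppose that $\sS(X)=\sS(Y)=(\theta,\eta)$. If $\theta=0$, both records are empty. Otherwise divide $[0,\theta)$ into consecutive intervals of lengths $r_0(X),r_1(X),\dots$, and let $g_X$ equal $s(H_\ell(X))$ on the one of length $r_\ell(X)$. Define $g_Y$ in the same way. Then $\int g_X=\int g_Y=\eta$. The ratio $\eta/\theta$ lies in the interval of each sample's root, so the roots agree.

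Suppose that the two sequences of nodes differ, and let $H$ be their last common node. The values of $r_\ell$ at the levels before that of $H$ agree. If only one sequence continues past $H$, say that of $X$, then $g_Y$ stays equal to $s(H)$ while $g_X$ eventually exceeds it. If both continue, to children $H'$ for $X$ and $H''$ for $Y$, we may assume that $I(H')$ lies to the right of $I(H'')$. Then $b(H')\le b(H'')$, so $g_X$ leaves the value $s(H)$ no later than $g_Y$ does. From then on $g_X$ lies in $I(H')$, while $g_Y$ lies in $\{s(H)\}\cup I(H'')$.

In either case $g_X\ge g_Y$, with strict inequality on an interval, which is impossible. The sequences of nodes therefore agree. Each $r_\ell$ is determined by the next node, and the last one, if there is one, by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
(A) Let $\delta=\max_i|x_i-x_i'|$. Then $|r_\ell(x)-r_\ell(x')|\le A_\ell\delta^\alpha$. If every pair $x_i,x_i'$ shares a gap of level $\ell$, then $H_\ell(x)=H_\ell(x')$. Otherwise $\rho_\ell$ vanishes somewhere on the closed segment joining one such pair, and both $r_\ell(x)$ and $r_\ell(x')$ are at most $A_\ell\delta^\alpha$. In either case the $\ell$th term of each coordinate of $\sS$ changes by at most $A_\ell\delta^\alpha$. Since $\sum_\ell A_\ell<\infty$, part A follows.

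(B) If $X$ lies in $\Omega$, its record is infinite. By Lemma~\ref{lem:record}, any $Y$ with $\sS(Y)=\sS(X)$ has the same multi-set of gaps at every level. The order statistics of $X$ and $Y$ then differ by at most $\gamma^\ell$ for every $\ell$, so $Y=X$.

(C) Let the decoder return the lexicographically least sorted sample of size $n$ with the given value of $\sS$. By part B it returns $X$ at $\sS(X)$. If $\sS(Y_j)\to\sS(X)$, then by continuity and part B every limit point of the sorted samples $Y_j$ equals $X$. By compactness, $Y_j\to X$.
\end{proof}

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

For $n\ge2$, the set of sorted samples remains connected when one point is removed. If $d=1$, a value attained at only one sample must therefore be the maximum or the minimum of $\sS$, so there are at most two such samples.

If $\sS$ is continuously differentiable, its derivative has constant rank on the nonempty open set where that rank is maximal. The level sets there are manifolds of dimension at least $n-d\ge1$.

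If $\sS$ is SOT, choose $J$, $V$ and $m\le d$ as in Appendix~\ref{app:sums}, together with any $m$ closed intervals in $J$ whose chords form a basis of $V$. By Lemma~\ref{lem:interior} and continuity, there is a nonempty open set of choices $z$ for which all small changes of $\sum_i\tau(z_i)$ in the direction of $V$ can be realized. Consider any sample containing such a $z$ and one further point $a\in J$. For every $b$ near $a$, it is equivalent to a sample containing $b$, and we may take $b$ outside the original sample. These samples form a set of positive measure.\qed

\end{appendices}

\end{document}
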